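\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Forward-reverse simulation with small memory]{Forward-reverse simulation of Markov bridges with small memory: the optimal black-box exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
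The forward-reverse estimator for Markov bridges stores its simulated trajectories. We determine what can be achieved without doing so. Consider a chain in $\R^d$ with $N\ge2$ steps, bounded jumps and transition densities with $s$ bounded derivatives, accessible only through forward simulators and reverse simulators with bounded weights. For algorithms with $T$ adaptive calls and $T^{o(1)}$ bits of memory, the minimax error for the $N$-step density is $T^{-\alpha+o(1)}$, where
\[
\alpha=\frac12-\frac{d}{2(d+2s)}\Bigl(1-\frac{2s}{d}\Bigr)_+^{N-1}.
\]
This rate is attained with $O(\log T)$ bits, also for bridge expectations of smooth additive functionals. The lower bound is proved for distinct endpoints and a large enough bound defining the class, and it covers one such expectation as well. In particular, for $s=2$, nearly root-$T$ accuracy with subpolynomial memory is possible exactly when $d\le4$, whatever the length of the bridge.
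\end{abstract}

\maketitle

\section{Introduction}

When a Markov chain is observed only every $N$ steps, the E-step of the EM algorithm \cite{DLR} asks for expectations under the law of a Markov bridge. Bayer, Mai and Schoenmakers \cite{BMS} compute these by the forward-reverse method, which originates in \cite{MSS1,MSS2} and was applied to diffusion bridges in \cite{BS}. One simulates $M$ trajectories from the left endpoint and $M$ weighted reverse trajectories from the right endpoint, and compares the two clouds through a kernel. For twice differentiable transition densities on $\R^d$, the root mean square error given in \cite[Section 3]{BMS} is
\begin{equation}\label{old}
O(M^{-1/2})\quad\text{if }d\le4,\qquad O(M^{-4/(4+d)})\quad\text{if }d>4.
\end{equation}
The implementation in \cite[Section 6.2]{BMS} sorts both clouds into boxes. It therefore holds a number of points proportional to $M$, whereas ordinary Monte Carlo holds one running sum.

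If memory is free, \eqref{old} is not optimal. Smoother densities allow kernels of higher order \cite{BS}. Moreover, the comparison of the two clouds estimates a bilinear functional of two densities, and for quadratic functionals of densities with $s$ derivatives the root-$M$ rate extends to $d\le4s$, see \cite{BR,BM}. Bidirectional estimators on graphs and their query complexity are studied in \cite{BL,BJTWY}, again without a bound on memory.

Inference from independent samples under a memory bound is surveyed in \cite{BOS}. The closest result for our purposes is due to Diakonikolas, Gouleakis, Kane and Rao \cite{DGKR}. They show that with $S$ bits one needs $\Omega(K/(S\delta^2))$ samples to detect a perturbation of size $\delta$ of the uniform law on $K$ points; see \cite{CY} for further algorithms. A simulator, however, is more powerful than a stream of samples. It can be restarted at any time and place, in either direction, in response to what it has returned before. It can also supply again what the algorithm has forgotten.

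Our question is how far \eqref{old} can be improved by an algorithm that has all this freedom but little memory. We fix $N\ge2$ and consider chains with bounded jumps, bounded reverse weights and $s$ bounded derivatives. The algorithm sees the chain only through $T$ simulated steps. Put
\begin{equation}\label{exp}
\rho=\Bigl(1-\frac{2s}{d}\Bigr)_+,\qquad \gamma_n=\frac{d}{d+2s}\,\rho^{\,n-1},\qquad \alpha_N=\frac{1-\gamma_N}{2},
\end{equation}
with $\rho^0=1$. We construct an algorithm with $O(\log T)$ bits whose error is $T^{-\alpha_N}$ up to logarithms. Our main result is a matching lower bound. For $d>2s$, distinct endpoints and a large enough class constant, every algorithm with $S$ bits has worst-case error at least
\[
c\,T^{-\alpha_N}(S+\log T)^{-6N}.
\]
This holds for the $N$-step density and for the bridge expectation of a fixed smooth function. The hard chains are time-homogeneous and their reverse weights equal one.

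For $s=N=2$, the exponent $\alpha_N$ is exactly the one in \eqref{old}. The value $\alpha_2$ is what \cite{DGKR,CY} lead one to expect, and it also occurs for quadratic functionals under interactive local privacy \cite{BRS}. The new phenomena concern $N\ge3$ and $d>2s$. Longer bridges have a better exponent, each step reducing the distance to $1/2$ by the factor $1-2s/d$, but no length closes the gap. Root-$T$ accuracy requires a memory that is a power of $T$. For $N\ge d/(2s)$ we locate this power to within a factor of order $N$.

The algorithm expands the bridge in scales and cuts each term into segments, which are simulated separately. For the lower bound, random perturbations are placed on grids that become coarser along the chain. A Gaussian integration by parts then bounds the Fisher information retained at one time of the chain by that retained at the two neighbouring times.

The paper is organised as follows. Section \ref{s2} recalls forward and reverse simulation and fixes the model of computation. Section \ref{s3} derives the multiscale representation, and Section \ref{s4} turns it into algorithms. The information inequality is proved in Section \ref{s5} and applied to bridges in Section \ref{s6}. Section \ref{s7} draws the consequences for the E-step and states the limits of the results.

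\section{Recap of forward and reverse simulation}\label{s2}

\subsection{Model setting}
Fix integers $d,s\ge1$ and $N\ge2$, points $x,y\in\R^d$ and a constant $L\ge1$. Let $X_0,\dots,X_N$ be a Markov chain in $\R^d$. We write $p_j(z,w)$ for the density of the step from time $j-1$ to time $j$, and $p_{i,j}$ for the multi-step densities. As in \cite[Section 2]{BMS}, a reverse step is given by a transition density $q_j$ and a weight $\psi_j\ge0$ such that
\begin{equation}\label{rev}
q_j(w,z)\,\psi_j(w,z)=p_j(z,w).
\end{equation}

\begin{assumption}\label{ass}
For $j=1,\dots,N$:
\begin{enumerate}
\item $p_j\in C^s(\R^{2d})$, and its derivatives of total order $0,\dots,s$ are bounded by $L$;
\item $p_j(z,w)=0$ if $|z-w|_\infty>L$, and $\psi_j\le L$.
\end{enumerate}
Moreover, $p_{0,N}(x,y)\ge1/L$.
\end{assumption}

For $s=2$, such chains obey the Gaussian bounds of \cite[Assumption 5.2]{BMS}. We want to compute $p_{0,N}(x,y)$ and
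\[
\mathcal E_g=\E\Bigl[\sum_{j=1}^N g_j(X_{j-1},X_j)\Bigm|X_0=x,\ X_N=y\Bigr],
\]
where the $g_j$ are known $C^s$ functions with bounded derivatives of order $0,\dots,s$. Since the complete log-likelihood of a Markov chain is a sum over its steps, additive functionals are the ones that arise in the E-step.

\subsection{Algorithms with bounded memory}
A \emph{forward call} at $(j,z)$ returns a fresh sample from $p_j(z,\cdot)$. A \emph{reverse call} at $(j,w)$ returns a fresh sample $z$ from $q_j(w,\cdot)$ together with $\psi_j(w,z)$.

An algorithm with $S$ bits has at most $2^S$ states, one of which is the initial state. In each of $T$ rounds it chooses a call, using its state and fresh random numbers. It then moves to a new state, which may be any measurable function of the round, the old state, those random numbers and the answer. The output $\widehat F$ is a function of the final state. For $F=p_{0,N}(x,y)$ or $F=\mathcal E_g$, let
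\[
e_F(T,S)=\inf\,\sup\,\bigl(\E|\widehat F-F|^2\bigr)^{1/2}.
\]
The infimum is over these algorithms, and the supremum is over all $(p_j,q_j,\psi_j)_{j\le N}$ satisfying \eqref{rev} and Assumption \ref{ass}. Constants $c,C>0$ may depend on $d,s,N,L,x,y$ and $g$, but never on $T$ or $S$.

\section{A multiscale representation of the bridge}\label{s3}

We identify integral operators with their kernels and put $R_j=g_jp_j$. It suffices to estimate quantities of the form
\[
H=(R_1R_2\cdots R_N)(x,y).
\]
Indeed, replacing all $g_j$ by $1$ gives $p_{0,N}(x,y)$, and replacing all but one gives the $N$ terms in the numerator of $\mathcal E_g$. If the estimated denominator is truncated below at $1/L$, the error of the ratio is at most $C$ times the sum of these $N+1$ errors.

\subsection{Expansion in scales}
Let $\Pi_k$ be the $L^2$-projection onto functions that are polynomials of degree less than $s$ on every dyadic cube of side $2^{-k}$. Put $\Delta_0=\Pi_0$ and $\Delta_k=\Pi_k-\Pi_{k-1}$. These are the multiwavelet projections of Alpert \cite{Al}. We have $\Delta_k^2=\Delta_k$. The kernel $\Delta_k(z,w)$ is symmetric and bounded by $C2^{dk}$, and it vanishes unless $z$ and $w$ lie in the same dyadic cube of side $2^{-(k-1)_+}$. Taylor's formula gives
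\begin{equation}\label{jack}
\|\Delta_kf\|_\infty+\|f-\Pi_kf\|_\infty\le C2^{-sk}\|f\|_{C^s}.
\end{equation}

For $\bk=(k_1,\dots,k_{N-1})\in\mathbb N_0^{N-1}$, let $D_l=\Delta_{k_l}$ for $0<l<N$, and let $D_0$ and $D_N$ be the identity. For $0\le i<j\le N$ define
\[
B_{ij}=D_iR_{i+1}D_{i+1}\cdots R_jD_j,\qquad b_{ij}=2s\sum_{l=i+1}^j\max(k_{l-1},k_l),
\]
where $k_0=k_N=0$. Write $H_\bk=B_{0N}(x,y)$ and $b(\bk)=b_{0N}$. Fix a cube $\Omega$ with integer vertices that contains all $z$ with $|z-x|_\infty\le N(L+2)$.

\begin{lemma}\label{expansion}
We have $|B_{ij}|^2\le C2^{-b_{ij}}$ and
\begin{equation}\label{trunc}
\Bigl|H-\sum_{\bk\in\{0,\dots,J\}^{N-1}}H_\bk\Bigr|\le C2^{-sJ}.
\end{equation}
For every partition $0=i_0<\dots<i_r=N$, with $z_0=x$ and $z_r=y$,
\begin{equation}\label{cut}
H_\bk=\int_{\Omega^{r-1}}\prod_{l=1}^rB_{i_{l-1}i_l}(z_{l-1},z_l)\,dz_1\cdots dz_{r-1}.
\end{equation}
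\end{lemma}

\begin{proof}
Apply \eqref{jack} to $R_l$ in the variable that carries the higher level. The other projection is bounded on $L^\infty$, so $|B_{l-1,l}|\le C2^{-s\max(k_{l-1},k_l)}$. Also, $B_{l-1,l}(z,w)=0$ if $|z-w|_\infty>L+2$. Since $D_l^2=D_l$, we have $B_{ij}=B_{i,i+1}\cdots B_{j-1,j}$. This gives the first claim and \eqref{cut}. The sum in \eqref{trunc} equals $(R_1\Pi_JR_2\cdots\Pi_JR_N)(x,y)$, and by \eqref{jack} each $\Pi_J$ can be removed at a cost of $C2^{-sJ}$.
\end{proof}

A segment can be simulated in either direction. We choose the direction that ends at the coarser level, and set
\[
k_{ij}=\min\{k_l:\ l\in\{i,j\},\ 0<l<N\},\qquad k_{0N}=\infty.
\]

\begin{lemma}\label{sim}
Let $i<j$ and $z,w\in\R^d$. With $j-i$ calls each, one can generate weighted points $(Z,\omega)$ and $(Z',\omega')$ such that, for bounded measurable $f$,
\begin{align*}
\E[\omega f(Z)]&=\int(D_iR_{i+1}\cdots D_{j-1}R_j)(z,v)f(v)\,dv,\\
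\E[\omega' f(Z')]&=\int f(v)(R_{i+1}D_{i+1}\cdots R_jD_j)(v,w)\,dv.
\end{align*}
We have $|\omega|\le C$ and $\E[|\omega|\one_E(Z)]\le C\vol(E)$ for Borel sets $E$, and likewise for $(Z',\omega')$. If $(i,j)\ne(0,N)$, then $B_{ij}(z,w)$ has an unbiased estimator that uses $j-i$ calls and has second moment at most $C2^{dk_{ij}}$.
\end{lemma}

\begin{proof}
Start at $z$ with weight $1$ and process the factors from the left. For $R_l$, make a forward call and multiply the weight by $g_l$. For $\Delta_k$, move from the current point $v$ to a uniform point $v'$ of its dyadic cube of side $2^{-(k-1)_+}$. Multiply the weight by $\Delta_k(v,v')$ times the volume of that cube. All multipliers are bounded, and the last move has density at most $L$.

For $(Z',\omega')$, start at $w$, process the factors from the right and include the weights $\psi_l$. By \eqref{rev} the same argument applies. The estimator is $\omega\Delta_{k_j}(Z,w)$ or $\omega'\Delta_{k_i}(z,Z')$, according to which index attains $k_{ij}$.
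\end{proof}

\subsection{Choosing the segments}
Define the \emph{cost} of $[i,j]$ as $c_{ij}=dk_{ij}+b_{ij}$. An average of $2^{c_{ij}}$ copies of the estimator in Lemma \ref{sim} has second moment at most $C2^{-b_{ij}}$. Let
\[
c(\bk)=\min_{0=i_0<\dots<i_r=N}\ \max_l\,c_{i_{l-1}i_l},\qquad
\sigma_N=\frac d{2s}\min\Bigl(\frac1N,\gamma_{N-1}\Bigr).
\]
The exponents \eqref{exp} come from the following comparison of size and cost.

\begin{lemma}\label{comb}
For every $\bk$:
\begin{enumerate}
\item $b(\bk)\ge(1-\gamma_N)\,c(\bk)$;
\item if $d>2s$ and $c(\bk)\ge b(\bk)$, then $d\min_{0<l<N}k_l\le\sigma_Nb(\bk)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u\ge0$. Call $[i,j]$ \emph{blocked} if each of its partitions, including the trivial one, contains a segment of cost at least $u$. We show by induction on $j-i$ that a blocked interval satisfies
\begin{equation}\label{block}
u-b_{ij}\le\gamma_{j-i}u.
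\end{equation}
If $j=i+1$, then $b_{ij}\ge2sk_{ij}$. Hence $u\le c_{ij}\le(1+d/(2s))b_{ij}$, which is \eqref{block}.

Otherwise, let $l$ minimise $k_l$ over $i<l<j$. One of $[i,l]$ and $[l,j]$ is blocked, and by symmetry we may assume that it is $[i,l]$. With $r=j-l$,
\begin{equation}\label{three}
u-b_{il}\le\gamma_{l-i}u,\qquad u-b_{il}\le dk_l,\qquad b_{lj}\ge2srk_l.
\end{equation}
The first inequality is the induction hypothesis, and the second follows from $c_{il}\ge u$. The third holds because every step in $[l,j]$ has an endpoint strictly between $i$ and $j$. By Bernoulli's inequality,
\[
u-b_{ij}\le(u-b_{il})_+\Bigl(1-\frac{2sr}{d}\Bigr)_+\le\gamma_{l-i}\,\rho^ru=\gamma_{j-i}u.
\]
This proves \eqref{block}, and the choice $u=c(\bk)$ gives (1).

For (2), take $u=b(\bk)$, so that $[0,N]$ is blocked and $u-b_{0l}=b_{lN}$. Then \eqref{three} gives $2srk_l\le\min(dk_l,\gamma_{N-r}u)$. If $k_l>0$, it follows that $2s/d\le1/r$, so $\rho^{r-1}\ge1/r$ and $\gamma_{N-r}\le r\gamma_{N-1}$. Thus $2sk_l\le\gamma_{N-1}u$. Finally, $2sNk_l\le u$ by the definition of $b(\bk)$.
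\end{proof}

\section{The forward-reverse algorithm with restarts}\label{s4}

Let $M\ge2$ be an integer and $J=\lceil\log_2M\rceil$. As in multi-index Monte Carlo \cite{HNT}, we estimate the terms $H_\bk$, $\bk\in\{0,\dots,J\}^{N-1}$, separately and add the results.
\begin{description}
\item[Cutting step] If $2^{c(\bk)}>M$, estimate $H_\bk$ by zero. Otherwise choose a partition $i_0<\dots<i_r$ that attains $c(\bk)$.
\item[Simulation step] Draw $z_1,\dots,z_{r-1}$ independently and uniformly from $\Omega$. For each segment $[i,j]$, estimate its factor in \eqref{cut} by an average of $2^{c_{ij}}$ fresh runs of Lemma \ref{sim}. Form the product of these averages and $\vol(\Omega)^{r-1}$.
\item[Averaging step] Average $\lfloor M2^{-c(\bk)}\rfloor$ independent repetitions of the simulation step.
\end{description}

\begin{theorem}\label{upper}
Let $F=p_{0,N}(x,y)$ or $F=\mathcal E_g$, and let $T\ge2$. Under Assumption \ref{ass}:
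\begin{enumerate}
\item if $S\ge C\log T$, then $e_F(T,S)\le CT^{-\alpha_N}(\log T)^{2N}$;
\item if $d>2s$, $\sigma_N\le1$ and $S\ge CT^{\sigma_N}\log T$, then $e_F(T,S)\le CT^{-1/2}(\log T)^{2N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We first compute with exact real numbers. If $2^{c(\bk)}>M$, then Lemmas \ref{expansion} and \ref{comb} give $H_\bk^2\le C2^{-b(\bk)}\le CM^{-2\alpha_N}$. Otherwise the simulation step is unbiased and uses at most $N2^{c(\bk)}$ calls. Its second moment is at most $C2^{-b(\bk)}$, since the factors are independent given the $z_l$. After averaging, the variance is at most
\begin{equation}\label{var}
C2^{c(\bk)-b(\bk)}/M\le C2^{\gamma_Nc(\bk)}/M\le CM^{-2\alpha_N}.
\end{equation}
By \eqref{trunc}, the total error is $O(M^{-\alpha_N}J^{N-1})$, and the number of calls is $O(MJ^{N-1})$. For large $T$, take $M$ to be a small multiple of $T/(\log T)^{N-1}$. For bounded $T$ the claim is trivial.

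(2) Terms with $2^{b(\bk)}>M$ are dropped, each at a cost of $CM^{-1/2}$. If $2^{c(\bk)}\le2^{b(\bk)}\le M$, the left side of \eqref{var} is at most $C/M$. For every remaining $\bk$, Lemma \ref{comb}(2) provides $0<l<N$ with $2^{dk_l}\le M^{\sigma_N}\le M$.

For these terms we use the usual forward-reverse double sum at time $l$. Generate $M$ copies of $(Z,\omega)$ on $[0,l]$, started at $x$, and $M$ copies of $(Z',\omega')$ on $[l,N]$, started at $y$. Average $\omega\omega'\Delta_{k_l}(Z,Z')$ over all pairs. This summand has mean $H_\bk$ and second moment at most $C2^{dk_l}$, and its conditional mean given either weighted point is bounded. The variance is therefore at most $C(M^{-1}+2^{dk_l}M^{-2})\le C/M$. Since $Z\in\Omega$ and $\Delta_{k_l}$ has rank $O(2^{dk_l})$ on $\Omega$, the double sum can be computed from $O(M^{\sigma_N})$ running sums. We conclude as in (1).

It remains to count bits. Apart from the running sums in (2), a bounded number of points, counters and numbers of size $M^{O(1)}$ is stored at any time. Replace every generated point by the centre of its dyadic cube of side $2^{-B}$, where $B\ge J$, and keep $B$ binary places of every number. The kernels $\Delta_k$ with $k\le J$ are polynomial on products of such cubes, with Lipschitz constants $M^{O(1)}$, and $p_j$ and $g_j$ are Lipschitz. Hence all means change by at most $M^{O(1)}2^{-B}$. The second moment bounds hold for every starting point and use only the size and support of $\Delta_k$. They too persist up to $M^{O(1)}2^{-B}$. Thus $B=C\log M$ suffices.
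\end{proof}

\section{Information retained by a bounded memory}\label{s5}

We now study a discrete problem to which the lower bound will be reduced. Constants in this section are absolute.

\subsection{Model setting}
Let $T\ge2$ and $S\ge1$ be integers, and put
\[
\lambda=S+\lceil20\log T\rceil,\qquad\eta=\lambda^{-6}.
\]
Note that $T^{10}\le e^{\lambda/2}$. Let $V_0,\dots,V_N$ be disjoint nonempty sets, called layers, of sizes $K_0,\dots,K_N$. For $|j-j'|=1$, let $\delta_{jj'}=\delta_{j'j}\ge0$ be given.

\begin{assumption}\label{assd}
We have $K_j\le T$ and $\delta_{jj'}^2\lceil K_j/K_{j'}\rceil\le2\eta^2$ whenever $|j-j'|=1$.
\end{assumption}

Let $a(v)$, $v\in\bigcup_jV_j$, be independent standard normal variables, and let $\bar a(v)$ be $a(v)$ clipped to $[-\lambda,\lambda]$. Independently of $a$, let $\kappa=(\kappa_t)$ be independent uniform elements $\kappa_t=(\kappa_t^0,\dots,\kappa_t^N)$ of $\prod_jV_j$.

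A \emph{program} of length $n$ and \emph{gain} $A\in[1,4]$ has at most $2^S$ states and a fixed initial state $m_0$. In round $t$ it chooses a point $u_t$ in some layer $V_i$ and a neighbouring index $j_t=i\pm1$. Both are functions of $(t,m_{t-1},\kappa_{\le t})$. Put $v_t=\kappa_t^{j_t}$ and $\delta(t)=\delta_{ij_t}$. The program receives a fresh sign $\beta_t\in\{\pm1\}$ with mean
\[
\mu_t=A\,\delta(t)\,\bar a(u_t)\,\bar a(v_t)\in[-\tfrac12,\tfrac12].
\]
It then draws $m_t$ from a law depending on $(t,m_{t-1},\kappa_{\le t},\beta_t)$. Past positions $\kappa_{\le t}$ are thus remembered for free, which the recursion below requires.

Let $z_t=\beta_t/(1+\beta_t\mu_t)$ be the derivative in $\mu_t$ of the log-likelihood of $\beta_t$. Given $(a,\kappa)$, the $z_t$ are martingale differences with $|z_t|\le2$. A \emph{$j$-score} is a sum
\[
\Lambda=\sum_{t\le n}\xi_t\,\bar a(v_t)\,z_t,
\]
where $\xi_t\in[-1,1]$ is a function of $(t,m_{t-1},\kappa_{\le t})$ that vanishes unless $j_t=j$. We write
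\[
\cH=\sigma(m_n,a,\kappa),\qquad\|Y\|_a=\E\bigl[|Y|^2\bigm|a\bigr]^{1/2},\qquad\tn{Y}=\bigl\|\,\|Y\|_a\bigr\|_{L^\lambda}.
\]
The quantity $\|\E[\Lambda|\cH]\|_a^2$ is the Fisher information in $(m_n,\kappa)$ about a change of the means in the direction $\xi_t\bar a(v_t)$. Define
\[
\Gamma(A)=\sup\tn{\E[\Lambda|\cH]},
\]
where the supremum is over all $j$, all programs of gain $A$ and length at most $K_j$, and all their $j$-scores. Clearly $\Gamma(A)\le2\lambda\sqrt T$. We will show that $\Gamma(1)\le C\lambda^5$.

\subsection{Auxiliary estimates}
The first lemma is a standard entropy bound, a form of the level-one inequality.

\begin{lemma}\label{level}
Suppose that $\E e^{\langle Y,h\rangle}\le e^{\tau|h|^2/2}$ for all $h$. Let $m$ be a random variable with law $P$ on at most $2^S$ points. Then
\[
\E[\langle Y,h\rangle^2\,|\,m]\le4\tau\log\frac2{P(m)}\,|h|^2,\qquad\E\bigl|\E[Y|m]\bigr|^2\le4\tau\lambda.
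\]
\end{lemma}

\begin{proof}
For $|h|=1$ and an independent standard normal $g$,
\[
\E e^{\langle Y,h\rangle^2/(4\tau)}=\E e^{g\langle Y,h\rangle/\sqrt{2\tau}}\le\E e^{g^2/4}\le2.
\]
The conditional expectation given $m$ is thus at most $2/P(m)$, and Jensen's inequality gives the first claim. For the second, take the supremum over $h$ and use that the entropy of $m$ is at most $S\le\lambda-1$.
\end{proof}

The next lemma is a crude form of Meyer's inequality for the divergence \cite{Nu}. We need its dependence on the exponent, so we include a proof, based on Pisier's rotation argument \cite{Pi}.

\begin{lemma}\label{meyer}
Let $a$ be standard normal in $\R^K$, and let $W_1,\dots,W_K$ be bounded Lipschitz functions of $a$ with values in a Euclidean space. Write $|W|^2=\sum_v|W_v|^2$, $|\nabla W|^2=\sum_{v,v'}|\partial_{v'}W_v|^2$ and $\dv W=\sum_v\partial_vW_v$. Then, with all norms in $L^\lambda$,
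\[
\Bigl\|\one_{|a|_\infty\le\lambda}\sum_va_vW_v\Bigr\|\le\|\dv W\|+C\lambda\log(\lambda K)\bigl(\|W\|+\|\nabla W\|\bigr).
\]
\end{lemma}

\begin{proof}
Let $g$ be an independent copy of $a$. Then $a_\theta=a\cos\theta+g\sin\theta$ and $g_\theta=-a\sin\theta+g\cos\theta$ are again independent and standard normal. For $\theta\in(0,\pi/2)$ and $\cos\theta=e^{-t}$, the Ornstein--Uhlenbeck semigroup is $O_tW=\E[W(a_\theta)|a]$. Put $\mathcal DW=\sum_va_vW_v-\dv W$. Integration by parts in $g$, together with $\dv O_tW=e^{-t}O_t\dv W$, gives
\[
\E\Bigl[\sum_vg_{\theta,v}W_v(a_\theta)\Bigm|a\Bigr]=-\sin\theta\;\mathcal DO_tW.
\]
Also, $W(a_\theta)-W(a)=\int_0^\theta\nabla W(a_u)g_u\,du$. For fixed vectors $h_v$ we have $\|\sum_vg_vh_v\|\le(\lambda\sum_v|h_v|^2)^{1/2}$. Therefore
\[
\|\mathcal DO_tW\|\le\frac{\sqrt\lambda}{\sin\theta}\|W\|,\qquad\|W-O_tW\|\le\theta\sqrt\lambda\,\|\nabla W\|.
\]
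Since $O_t-O_{2t}=O_t(I-O_t)$, these bounds give $\|\mathcal D(O_t-O_{2t})W\|\le2\lambda\|\nabla W\|$.

Let $t$ be the largest power of two not exceeding $(\lambda^2K)^{-1}$. Summing over the dyadic times between $t$ and $1$ yields $\|\mathcal DO_tW\|\le C\lambda\log(\lambda K)(\|W\|+\|\nabla W\|)$. Finally,
\[
\sum_va_vW_v=\sum_va_v(W-O_tW)_v+\mathcal DO_tW+e^{-t}O_t\dv W.
\]
On $\{|a|_\infty\le\lambda\}$ the first term is at most $\lambda\sqrt K\,|W-O_tW|$. Since $\theta\le\sqrt{2t}$, it contributes at most $\sqrt{2\lambda}\,\|\nabla W\|$.
\end{proof}

We will use the Markov property in the following way. Divide the rounds into consecutive blocks, and call the states at the block boundaries the \emph{skeleton}. Given $(a,\kappa)$ and the skeleton, the blocks are independent, and the law of each depends on the skeleton only through its two boundary states.

\begin{lemma}\label{split}
A $j$-score of a program with gain $A$ and arbitrary length $n$ satisfies
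\[
\tn{\E[\Lambda|\cH]}\le2\lceil n/K_j\rceil^{1/2}\,\Gamma(A).
\]
\end{lemma}

\begin{proof}
Use $\lceil n/K_j\rceil$ blocks $I$ of length at most $K_j$. Let $\hat\Lambda_I$ be the conditional expectation of the part of $\Lambda$ in $I$, given $(a,\kappa)$ and the skeleton. The $\hat\Lambda_I$ are martingale differences given $(a,\kappa)$, so $\|\E[\Lambda|\cH]\|_a^2\le\sum_I\|\hat\Lambda_I\|_a^2$.

Fix the positions $\kappa'$ before $I$ and the state $m$ at the start of $I$. The block is then itself a program with a $j$-score. Denote its value of $\|\E[\Lambda|\cH]\|_a$ by $J_{m,\kappa'}(a)$, so that $\|J_{m,\kappa'}\|_{L^\lambda}\le\Gamma(A)$. The positions in $I$ are independent of $a$, $\kappa'$ and the actual starting state. Hence $\|\hat\Lambda_I\|_a^2\le\E_{\kappa'}\max_mJ_{m,\kappa'}(a)^2$. By Minkowski's inequality, the $L^{\lambda/2}$-norm of the right side is at most $2^{2S/\lambda}\Gamma(A)^2\le4\Gamma(A)^2$. Summing over $I$ completes the proof.
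\end{proof}

\subsection{The recursion between layers}
The guiding idea, familiar from the communication complexity of correlations \cite{HLPS}, is that few bits reveal little about a weak correlation between two long vectors. Here the program can also probe the hidden vector through the neighbouring layers. The next lemma shows that this helps only to the extent that information is retained at those layers.

\begin{lemma}\label{rec}
Suppose that Assumption \ref{assd} holds, that $A\ge1$, and that $A'=A/(1-1/\lambda)\le4$. Then
\[
\Gamma(A)\le C\lambda^5+C\lambda^{-2}\,\Gamma(A').
\]
\end{lemma}

\begin{proof}
Fix a program of gain $A$ and length $n\le K=K_j$, and a $j$-score $\Lambda$. Write $k_t=\kappa_t^j$ and $\Gamma'=\Gamma(A')$, and let $e_v$ be the unit vectors of $\R^{V_j}$.

\emph{Step 1: a table of signs.} Let $l_t=\#\{r\le t:k_r=k_t\}$ and $\nu=\max_tl_t$. Then
\[
\PP(\nu>\lambda)\le K\binom n\lambda K^{-\lambda}\le Te^{-\lambda},\qquad\E\nu\le2\lambda.
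\]
The terms of $\Lambda$ with $l_t>\lambda$ contribute at most $2\lambda Te^{-\lambda/2}\le C$ to $\tn{\E[\Lambda|\cH]}$. So we may assume that $\xi_t=0$ whenever $l_t>\lambda$.

Let $G=(G_{v,l})_{v\in V_j,\,1\le l\le\lambda}$ be fair signs, independent of each other and of $(a,\kappa)$. Put $U(v)=\sum_lG_{v,l}$. Let $\varepsilon_t=G_{k_t,l_t}$ if $l_t\le\lambda$, and $\varepsilon_t=0$ otherwise. Generate the answer in round $t$ in two stages. First draw a sign $\beta_t'$ with mean $\mu_t'=\mu_t/(1-1/\lambda)$. Then draw $\beta_t$ with mean
\begin{equation}\label{mix}
(1-1/\lambda)\,\beta_t'+\xi_t\varepsilon_t/\lambda.
\end{equation}
For fixed $G$, this is a program of gain $A'$ with answers $\beta'_t$. We write $z_t'=\beta_t'/(1+\beta_t'\mu_t')$.

Given $\kappa$, different rounds use different entries of $G$. After averaging over $G$, the process $(m_t,\beta_t)$ therefore has its original law. By Bayes' formula, the conditional mean of $\varepsilon_t$ given this whole process and $(a,\kappa)$ is $\xi_tz_t/\lambda$. Unused entries of $G$ have conditional mean zero. Consequently,
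\begin{equation}\label{table}
\E[\Lambda|\cH]=\lambda\sum_{v\in V_j}\bar a(v)\,\E[U(v)|\cH].
\end{equation}

\emph{Step 2: sensitivity to layer $j$.} Let $\pi(m)=\PP(m_n=m\,|\,G,a,\kappa)$, a polynomial in $\bar a$. Let $\ell\in\R^{V_j}$ be the gradient of $\log\pi(m)$ in $(\bar a(v))_{v\in V_j}$, evaluated at $m=m_n$. Differentiating the likelihood of the $\beta_t'$ gives $\ell=\ell^{\rm in}+\ell^{\rm out}$, where
\begin{align*}
\ell^{\rm in}&=\E\Bigl[\sum_{t:\,u_t\in V_j}A'\delta(t)\bar a(v_t)z_t'\,e_{u_t}\Bigm|\cH,G\Bigr],\\
\ell^{\rm out}&=\E\Bigl[\sum_t\zeta_te_{k_t}\Bigm|\cH,G\Bigr],\qquad\zeta_t=A'\delta(t)\bar a(u_t)z_t'\,\one_{j_t=j}.
\end{align*}
All coefficients in these sums have modulus at most $1$. In particular $|\ell|\le T$.

Fix $G$ and $h\in[-1,1]^{V_j}$. Then $\langle h,\ell^{\rm in}\rangle$ is the conditional expectation of $\sum_{j'=j\pm1}A'\delta_{jj'}\Lambda_{j'}$. Here $\Lambda_{j'}$ is a $j'$-score of the program of gain $A'$, with weights $h(u_t)\one\{u_t\in V_j,\,j_t=j'\}$, and indices outside $\{0,\dots,N\}$ are omitted. By Lemma \ref{split} and Assumption \ref{assd}, the norm $\tn{\cdot}$ of $\langle h,\ell^{\rm in}\rangle$ for this $G$ is at most $C\eta\Gamma'$.

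Apply this with $h=U/\lambda$, and also with an independent vector $h$ of fair signs. Averaging over $G$ and $h$ by Minkowski's inequality in $L^{\lambda/2}$, we obtain
\begin{equation}\label{in}
\tn{\langle U,\ell^{\rm in}\rangle}\le C\lambda\eta\Gamma',\qquad\tn{\ell^{\rm in}}\le C\eta\Gamma'.
\end{equation}
Given $(G,a,\kappa)$, the vector $\sum_t\zeta_te_{k_t}$ satisfies the hypothesis of Lemma \ref{level} with $\tau=\nu$, by the Azuma--Hoeffding bound. Thus
\begin{equation}\label{out}
\|\ell^{\rm out}\|_a^2\le4\lambda\,\E\nu\le8\lambda^2.
\end{equation}

\emph{Step 3: collisions.} We claim that
\begin{equation}\label{coll}
\bigl\|\E[\langle U,\ell^{\rm out}\rangle|\cH]\bigr\|_a\le C\lambda^2.
\end{equation}
In this step we do not condition on $G$. The unused entries of $G$ drop out, and we must bound the conditional expectation of $\sum_{t,t'}\varepsilon_t\zeta_{t'}\one\{k_t=k_{t'}\}$ given $\cH$.

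Consider first $t=t'$. Given $(m_{t-1},a,\kappa)$, the variables $\varepsilon_t$ and $\beta'_t$ are independent, and $\varepsilon_t$ and $\zeta_t$ are centred. By \eqref{mix}, the probability of any next state is an affine function of $(\varepsilon_t,\beta_t')$. So $\varepsilon_t\zeta_t$ has mean zero given $(m_{t-1},m_t,a,\kappa)$. By the Markov property it also has mean zero given $\cH$.

Every other pair of rounds is separated by the two halves $I<I'$ of exactly one dyadic interval, all intervals being intersected with $\{1,\dots,n\}$. There are at most $\lambda$ possible lengths. Fix one, and take the skeleton formed by the halves of that length. Let $\varepsilon_I=\sum_{t\in I}\varepsilon_te_{k_t}$ and $\zeta_I=\sum_{t\in I}\zeta_te_{k_t}$. A hat denotes conditional expectation given $(a,\kappa)$ and the skeleton. The contribution of this length has conditional expectation
\[
\sum_{(I,I')}\langle\hat\varepsilon_I,\hat\zeta_{I'}\rangle+\sum_{(I,I')}\langle\hat\zeta_I,\hat\varepsilon_{I'}\rangle.
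\]
Each sum consists of martingale differences given $(a,\kappa)$. The vector $\hat\varepsilon_I$ depends only on $a$ and on the states and positions up to the end of $I$. The positions in $I'$ are uniform and independent of these. Hence
\[
\|\langle\hat\varepsilon_I,\hat\zeta_{I'}\rangle\|_a^2\le\|\langle\hat\varepsilon_I,\zeta_{I'}\rangle\|_a^2\le\sum_{t\in I'}\|\hat\varepsilon_I(k_t)\|_a^2=\frac{|I'|}{K}\|\hat\varepsilon_I\|_a^2\le\frac{8\lambda^2|I'|}{K}.
\]
The last inequality is Lemma \ref{level} with $\tau=\nu$, applied given $(a,\kappa)$ and the state at the start of $I$. The same bound holds with $\varepsilon$ and $\zeta$ exchanged. Since $\sum|I'|\le K$, each length contributes at most $C\lambda$ to the norm. This proves \eqref{coll}.

\emph{Step 4: integration by parts.} Let $P(m)=\PP(m_n=m\,|\,a,\kappa)$. For $v\in V_j$ define
\[
W_v(a)=\Bigl(\sqrt{P(m)}\;\E[U(v)\,|\,m_n=m,a,\kappa]\Bigr)_{m,\kappa}.
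\]
We regard this as a vector in the $L^2$-space of counting measure in $m$ and the law of $\kappa$. By \eqref{table},
\begin{equation}\label{hilb}
\|\E[\Lambda|\cH]\|_a=\lambda\Bigl|\sum_v\bar a(v)W_v\Bigr|.
\end{equation}
The set of $(m,\kappa)$ with $P(m)>0$ does not depend on $a$, because $|\mu_t|\le1/2$. So $W$ is a smooth function of $\bar a$. Its entries are $\E_G[U(v)\pi(m)]/\sqrt{P(m)}$, and differentiation gives
\begin{equation}\label{der}
\frac{\partial W_v}{\partial\bar a(v')}=\sqrt P\,\Bigl(\E[U(v)\ell(v')|\cH]-\tfrac12\E[U(v)|\cH]\,\E[\ell(v')|\cH]\Bigr).
\end{equation}

Put $\Theta=\min\{4\lambda\log(2/P(m_n)),\lambda^2T\}$. Lemma \ref{level} with $\tau=\lambda$, and the bound $|U|^2\le\lambda^2T$, give $|W|\le2\lambda$ and $\E[\langle U,h\rangle^2|\cH]\le\Theta|h|^2$. Apply the Cauchy--Schwarz inequality in \eqref{der}. With derivatives taken in $\bar a$, we find
\begin{equation}\label{grad}
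|\nabla W|\le\tfrac32\|\sqrt\Theta\,\ell\|_a,\qquad|\dv W|\le\bigl\|\E[\langle U,\ell\rangle|\cH]\bigr\|_a+\tfrac12\|\sqrt\Theta\,\ell\|_a.
\end{equation}
Given $(a,\kappa)$, the event $P(m_n)<e^{-2\lambda}$ has probability at most $e^{-\lambda}$. Therefore $\|\sqrt\Theta\,\ell\|_a^2\le12\lambda^2\|\ell\|_a^2+\lambda^2T^3e^{-\lambda}$. Together with \eqref{in}, \eqref{out} and \eqref{coll}, this shows that
\begin{equation}\label{norms}
\|W\|_{L^\lambda}+\|\nabla W\|_{L^\lambda}+\|\dv W\|_{L^\lambda}\le C\lambda(\lambda+\eta\Gamma').
\end{equation}

Differentiating in $a$ instead of $\bar a$ can only decrease $|\nabla W|$. It changes $\dv W$ only on the event that $|a(v)|\ge\lambda$ for some $v\in V_j$. The indicator of this event has $L^\lambda$-norm at most $Ce^{-\lambda/2}$. The sum in \eqref{hilb} is always at most $C\lambda^2T^2$, and by \eqref{grad} so is the divergence in $a$. The event therefore contributes at most $C$ to their norms.

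Now apply Lemma \ref{meyer} to the coordinates in $V_j$, and then take the $L^\lambda$-norm in the other coordinates. Since $\log(\lambda K)\le C\lambda$, \eqref{hilb} and \eqref{norms} give $\tn{\E[\Lambda|\cH]}\le C\lambda^4(\lambda+\eta\Gamma')$. This is the assertion.
\end{proof}

\begin{theorem}\label{info}
Suppose that Assumption \ref{assd} holds, that $K_0=K_1$, and that $\delta_{01}^2\lceil T/K_1\rceil\le2\eta^2$. Let $T$ exceed an absolute constant. Consider a program of gain $1$ and length $T$, a set $E$ of states, and $\Phi(a)=\PP(m_T\in E\,|\,a)$. Then
\[
\|\partial\Phi/\partial a(v)\|_{L^2}\le C/\lambda\qquad\text{for every }v\in V_0.
\]
\end{theorem}

\begin{proof}
For large $T$, Lemma \ref{rec} gives $\Gamma(A)\le C\lambda^5+\frac12\Gamma(A')$. It can be applied $\lambda$ times starting from $A=1$, because $(1-1/\lambda)^{-\lambda}\le4$. Hence
\[
\Gamma(1)\le2C\lambda^5+2^{-\lambda}\cdot2\lambda\sqrt T\le C'\lambda^5.
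\]
The derivative of $\Phi$ in $\bar a(v)$ is $\delta_{01}\E[\one_E(m_T)(\Lambda+\Lambda')\,|\,a]$, where
\[
\Lambda=\sum_t\one_{u_t=v}\,\bar a(v_t)z_t,\qquad\Lambda'=\sum_t\one_{v_t=v}\,\bar a(u_t)z_t.
\]
Here $\Lambda$ is a $1$-score, to which Lemma \ref{split} applies, and $\|\Lambda'\|_a^2\le4\lambda^2T/K_0$. The $L^2$-norm of the derivative is thus at most $C\delta_{01}\lceil T/K_1\rceil^{1/2}\lambda^5\le C/\lambda$. Clipping can only decrease it.
\end{proof}

\section{The lower bound for Markov bridges}\label{s6}

We can now prove the main result. Random bump perturbations are classical in lower bounds for functionals \cite{BR,BM}. What is specific here is that they are chained across time, with a different grid at each time.

\begin{theorem}\label{lower}
Let $x\ne y$. There are constants $L_0,T_0,c>0$ and a function $g\in C_c^\infty(\R^d)$, depending only on $d,s,N,x,y$, with the following property. Let $L\ge L_0$, $T\ge T_0$ and $S\ge1$. Let $F$ be either $p_{0,N}(x,y)$ or $\E[g(X_1)\,|\,X_0=x,X_N=y]$. Then:
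\begin{enumerate}
\item if $d>2s$, then $e_F(T,S)\ge c\,T^{-\alpha_N}(S+\log T)^{-6N}$;
\item in every dimension, $e_F(T,S)\ge c\,T^{-1/2}$.
\end{enumerate}
Both bounds remain true if the chain is known to be time-homogeneous with $\psi_j\equiv1$.
\end{theorem}

\begin{proof}
(1) \emph{The chains.} Choose disjoint closed cubes $Q_0,\dots,Q_N$, with $Q_0$ centred at $x$ and $Q_N$ at $y$. For a large $R$, choose $0\le\chi\in C_c^\infty(\R^d)$ that equals $1$ on a neighbourhood of these cubes and whose translates $\chi_n=\chi(\cdot-Rn)$, $n\in\mathbb Z^d$, sum to one. Then
\[
p^\circ(z,w)=R^{-d}\sum_n\chi_n(z)\chi_n(w)
\]
is a smooth symmetric transition density with bounded jumps. If $w$ lies in one of the cubes, then $p^\circ(z,w)=R^{-d}\chi(z)$.

Let $n_0=n_1$ be the least odd integer that is at least $T^{1/(d+2s)}$. For $j\ge1$, let $n_{j+1}$ be the least odd integer that is at least $n_j^\rho$. The $n_j$ are nonincreasing. Divide $Q_j$ into $K_j=n_j^d$ equal cubes, called cells, and let $V_j$ be the set of these cells. With $\lambda$ and $\eta$ as in Section \ref{s5}, put
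\[
\delta_j=\delta_{j-1,j}=\eta\,n_{j-1}^{-s},\qquad j=1,\dots,N.
\]
Since $n_j^d\ge n_{j-1}^{d-2s}$ and $n_1^{d+2s}\ge T$, the hypotheses of Theorem \ref{info} hold for large $T$. For $j\ge1$, the number $n_j$ is of order $T^{\rho^{j-1}/(d+2s)}$, and
\[
\frac{s}{d+2s}\Bigl(1+\sum_{i=0}^{N-2}\rho^i\Bigr)=\alpha_N.
\]
Consequently,
\begin{equation}\label{signal}
\delta_1\cdots\delta_N\ge c\,\lambda^{-6N}T^{-\alpha_N}.
\end{equation}

Fix a smooth function $\phi$ supported in the interior of the unit cube, with $|\phi|\le1$, $\int\phi=0$ and value $1$ at the centre. Let $\phi_v$ be its copy on the cell $v$, obtained by translation and dilation of the argument. Define
\begin{equation}\label{hard}
f_j=\sum_{v\in V_j}\bar a(v)\phi_v,\qquad p^a(z,w)=p^\circ(z,w)+R^{-d}\sum_{j=1}^N\delta_jf_{j-1}(z)f_j(w).
\end{equation}
The perturbation has $C^s$-norm at most $C\eta\lambda^2=C\lambda^{-4}$, and $p^\circ=R^{-d}$ on its support. It integrates to zero in each variable. So for large $T$ we may take $p_j=p^a$, $q_j(w,z)=p^a(z,w)$ and $\psi_j\equiv1$ for all $j$.

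The product of $p^\circ$ and the perturbation, as operators and in either order, is zero. Let $v_x\in V_0$ and $v_y\in V_N$ be the central cells, and put $h=p^\circ_{0,N}(x,y)>0$. The $f_j$ have disjoint supports, so $p^a_{0,N}(x,y)=h+\mathsf D$, where
\[
\mathsf D=R^{-dN}\,\bar a(v_x)\,\bar a(v_y)\prod_{j=1}^N\delta_j\prod_{j=1}^{N-1}\int f_j^2.
\]
We have $|\mathsf D|\le C\lambda^{-4N}\le h/2$ for large $T$. Hence Assumption \ref{ass} holds for every $a$, once $L_0$ and $T_0$ are large. Further, $\int f_j^2$ is a fixed positive multiple of $K_j^{-1}\sum_{v\in V_j}\bar a(v)^2$. By the law of large numbers,
\begin{equation}\label{large}
\PP\bigl(|\mathsf D|\ge c\,\delta_1\cdots\delta_N\bigr)\ge5/6.
\end{equation}

\emph{Reduction to a program.} A forward call at $z$ can be answered as follows. Draw $w^\circ$ from $p^\circ(z,\cdot)$. Return it, unless $z\in Q_{j-1}$ and $w^\circ\in Q_j$ for some $j$. In that case take $u_t$ to be the cell of $z$ and $j_t=j$, and obtain $(v_t,\beta_t)$ with gain $1$. Return a point of the cell $v_t$, drawn with density proportional to
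\[
1+\beta_t\,\phi_{u_t}(z)\,\phi_{v_t}(\cdot).
\]
Averaging over $(v_t,\beta_t)$ shows that the answer has density $p^a(z,\cdot)$. Reverse calls are answered in the same way, with the two layers exchanged. If no sign is needed, we request an arbitrary one and ignore it.

Condition on the random numbers of the algorithm and on those used to draw the points above. Any algorithm with $T$ calls and $S$ bits then becomes a program of gain $1$ and length $T$.

\emph{Conclusion.} Let $\Phi(a)$ be the probability that its output exceeds $h$. Almost surely, $\sgn\mathsf D=\sgn(a(v_x)a(v_y))$, which has mean zero given all coordinates other than $a(v_x)$. The Gaussian Poincar\'e inequality in that coordinate and Theorem \ref{info} give
\[
|\E[\Phi(a)\sgn\mathsf D]|\le\|\partial\Phi/\partial a(v_x)\|_{L^2}\le C/\lambda.
\]
The comparison of the output with $h$ gives the correct sign of $\mathsf D$ with probability $\frac12+\E[\Phi\sgn\mathsf D]$. For large $T$ this is at most $2/3$. When the sign is wrong, the error is at least $|\mathsf D|$. By \eqref{large}, the error is at least $c\,\delta_1\cdots\delta_N$ with probability at least $1/6$. Average over the random numbers that were fixed, and use \eqref{signal}. This proves (1) for the density.

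Next, take a smooth nonzero $g\ge0$ with compact support in $\{\chi=1\}\setminus\bigcup_jQ_j$. For $z$ in this support, $p^a(x,z)=p^\circ(x,z)$ and $p^a_{1,N}(z,y)=p^\circ_{1,N}(z,y)$. The bridge expectation therefore equals $h_g/(h+\mathsf D)$, where $h_g>0$ does not depend on $a$. It differs from $h_g/h$ by at least $c|\mathsf D|$, with the sign of $-\mathsf D$. The same argument applies.

(2) In \eqref{hard}, use one cell per cube and let all $\delta_j$ equal a small constant $\delta$. Take $\bar a(v_x)=\pm T^{-1/2}$ and all other coefficients equal to $1$. The two chains satisfy Assumption \ref{ass} if $L_0$ is large, and their values of $F$ differ by at least $cT^{-1/2}$. For any call, the two laws of the answer have Kullback--Leibler divergence at most $C\delta^2/T$. By the chain rule and Pinsker's inequality, the laws of the whole run are within total variation distance $1/2$ if $\delta$ is small. The claim follows.
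\end{proof}

\begin{remark}
The grids are chosen so that $T(\delta_1\cdots\delta_j)^2$ is of order $K_j$ for every $j\ge1$, apart from powers of $\eta$. At time $j$, the trace left by the starting point is thus just too weak to be seen in any single cell. As this trace fades, coarser cells suffice to hide it. Coarser cells permit a larger perturbation in the next step, which produces the geometric sequence in \eqref{exp}.
\end{remark}

\section{Applications to the forward-reverse E-step}\label{s7}

In this section, $x\ne y$, $L\ge L_0$, and $F$ is either of the two functionals in Theorem \ref{lower}.

\subsection{The optimal exponent with small memory}
Theorems \ref{upper}(1) and \ref{lower} combine as follows.

\begin{corollary}
If $C\log T\le S\le T^{o(1)}$, with $C$ as in Theorem \ref{upper}, then $e_F(T,S)=T^{-\alpha_N+o(1)}$. In particular, the error is $T^{-1/2+o(1)}$ if and only if $d\le2s$.
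\end{corollary}

Take $s=2$, as in \cite{BMS}. For $d\le4$, the rate \eqref{old} can be reached up to logarithms without storing the clouds. For $d>4$, the optimal exponent with small memory is
\[
\alpha_N=\frac12-\frac{d}{2(d+4)}\Bigl(1-\frac4d\Bigr)^{N-1}.
\]
It equals $4/(d+4)$ for $N=2$, and lies strictly between $4/(d+4)$ and $1/2$ for $N\ge3$. In dimension $8$, for example, it is $1/3$, $5/12$ and $11/24$ for $N=2,3,4$.

\subsection{The memory needed for root-$T$ accuracy}
Let $\sigma_N^*$ be the infimum of all $\sigma>0$ for which $e_F(T,\lceil T^\sigma\rceil)=T^{-1/2+o(1)}$.

\begin{corollary}
If $2s<d\le2sN$, then
\[
\frac{1}{12N}\,\gamma_N\le\sigma_N^*\le\frac{d^2}{2s(d-2s)}\,\gamma_N.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{lower}(1), any such $\sigma$ satisfies $\alpha_N+6N\sigma\ge1/2$, which is the left inequality. Since $\sigma_N\le d/(2sN)\le1$, Theorem \ref{upper}(2) gives $\sigma_N^*\le\sigma_N\le d\gamma_N/(2s\rho)$.
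\end{proof}

The required power of $T$ is therefore positive, but it decays geometrically in $N$, with ratio $1-2s/d$. We have not determined $\sigma_N^*$ exactly, and we do not claim that the power $6N$ in Theorem \ref{lower} is optimal.

\subsection{Limits of the model}
All statements are for fixed $N$, and the constants depend on $N$. The upper bounds use bounded jumps and bounded reverse weights.

The lower bound concerns algorithms that learn about the chain only from fresh simulated steps and their weights, as the estimator of \cite[Section 3]{BMS} does. It does not cover rerunning a simulator with the same random input. Nor does it cover evaluating $p_j$ at chosen points. If that is possible, as in the examples of \cite{BMS}, the average of $p_N(X_{N-1},y)$ over forward paths estimates the density at the root-$T$ rate in every dimension.

\end{document}
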